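# Finding an Approximate Common Solution of Two or More Nonexpansive Fixed Point Problems or Inverse Strongly Monotone Variational Inequalities in Fixed Dimension $d\ge2$ Takes $\Theta(\varepsilon^{-4d/(d+1)})$ Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

We consider $M\ge2$ problems on a closed convex subset of $\mathbb R^d$, $d\ge 2$. Each is the fixed point problem of a nonexpansive self-mapping or the variational inequality of a $1$-inverse strongly monotone mapping. A common solution lies within distance $R$ of the starting point, and every evaluation carries fresh unbiased noise of variance at most $\sigma^2$. For fixed $d$ and $M$ and small $\varepsilon$, we prove that the number of evaluations needed to bring all $M$ residuals below $\varepsilon$ with probability $2/3$ has the exact order
$$\frac{\sigma^2}{\varepsilon^2}\Big(\frac R\varepsilon\Big)^{2(d-1)/(d+1)}.$$
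The upper bound comes from a new algorithm, the lower bound applies to all randomized algorithms, and the two differ by a factor polynomial in $d$ and $M$. In a Hilbert space of dimension at least $\ln(R/\varepsilon)$, the exact order for fixed $M$ is $\sigma^2R^2/\varepsilon^4$. For a single problem, order $\varepsilon^{-2}$ is known to suffice up to logarithms. Only evaluations are counted, not arithmetic operations.

## 1. Introduction

In what follows, $V$ is a real Hilbert space, $W\subset V$ is nonempty, closed and convex, and $P_W$ is the metric projection onto $W$. We write $\operatorname{Fix}(S)$ for the fixed point set of $S:W\to W$. For $F:W\to V$, the set $\operatorname{VI}(F,W)$ consists of those $t\in W$ for which
$$\langle Ft,s-t\rangle\ge0,\qquad\forall s\in W.\tag{1}$$

Korpelevich [1] solved (1) for monotone Lipschitz $F$ by the extragradient method. Takahashi and Toyoda [2] approximated a point of $\operatorname{Fix}(S)\cap\operatorname{VI}(F,W)$, for nonexpansive $S$ and inverse strongly monotone $F$, by
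$$s_{p+1}=a_ps_p+(1-a_p)SP_W(s_p-\eta_pFs_p).$$
Censor, Gibali, Reich and Sabach [3] studied common solutions of several variational inequalities. Husain and Singh [4] took finite families of both kinds and stated a strong convergence theorem for the scheme
$$\begin{aligned}t_{p,l}&=b_{p,l}S_ls_p+(1-b_{p,l})t_{p,l-1},\qquad t_{p,0}=s_p,\\ s_{p+1}&=a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]P_W(t_{p,l}-\theta_lF_lt_{p,l}),\end{aligned}\tag{2}$$
in which $g$ is a contraction and $G$ is a strongly positive operator.

The first line of (2) folds a family into one convex combination with the same common fixed points. For the purpose of proving convergence, this device makes a finite family no harder than one mapping. We ask whether that remains true when the evaluations are noisy and are counted. Accuracy is measured by the residuals $\|s-T_ls\|$, where $T_l$ is $S_l$ or $P_W(I-F_l)$.

For one problem the answer is essentially known. Foster et al. [5] showed that $\varepsilon^{-2}$ noisy evaluations, up to logarithms, suffice to make the gradient of a smooth convex function smaller than $\varepsilon$. Chen and Luo [6] obtained this order for convex-concave problems. Lee and Kim [7] obtained it for monotone inclusions; see also Ji, Lan and Zhu [8].

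For a family with common solution $x^*$ and average $\bar T$, one has
$$\frac1M\sum_l\|s-T_ls\|^2\le2\|s-\bar Ts\|\,\|s-x^*\|.$$
Folding therefore calls for accuracy $\varepsilon^2$ and costs about $\varepsilon^{-4}$ evaluations. Plain stochastic iteration gives the same order (compare Bravo and Cominetti [9]). The order $\varepsilon^{-4}$ is known to be necessary for *nonconvex* stochastic optimization in high dimension [10]. To our knowledge, the published results leave the exponent for common solutions undetermined between $2$ and $4$.

In this paper we determine it. For $M\ge2$ problems in a fixed dimension $d\ge2$, the exponent is $4d/(d+1)$, with no logarithmic factor. It equals $8/3$ in the plane and $3$ in space, and it becomes $4$ in infinite dimension. The lower bound already holds with Gaussian noise, for the gradient of one smooth convex function together with the projection onto a known hyperplane. Hence no way of folding a family, and no choice of parameters in (2), can recover the rate of a single problem. For fixed $\sigma$ and $R$, the exponent $4d/(d+1)$ is also exact for monotone Lipschitz mappings and Lipschitz pseudocontractions.

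The algorithm first uses a few accurate estimates to enclose a solution in a box adapted to the mappings. It then searches the box with many rough estimates, at the price of a search in only $d-1$ dimensions.

Several tools are borrowed: cutting planes through the centroid and the boosting of confidence [11], two facts from convex geometry [12, 13], and median elimination [14]. Noisy cutting planes with increasing accuracy appear in [15], and information-theoretic lower bounds for stochastic optimization in [16]. The number $2(d-1)/(d+1)$ also occurs, through a similar balance between a grid and a descent, in an upper bound of Bubeck and Mikulincer [17] for a different problem, that of nonconvex stationary points without noise.

## 2. Preliminaries

**Definition 1.** A mapping $F:W\to V$ is called

(i) *monotone* if $\langle Fs-Ft,s-t\rangle\ge0$ for all $s,t\in W$;

(ii) *nonexpansive* if it is $1$-Lipschitz;

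(iii) *$\mu$-inverse strongly monotone* if $\langle Fs-Ft,s-t\rangle\ge\mu\|Fs-Ft\|^2$ for all $s,t\in W$, where $\mu>0$.

Replacing $F$ by $\mu F$ does not change $\operatorname{VI}(F,W)$, so we take $\mu=1$. A $1$-inverse strongly monotone $F$ is monotone and nonexpansive, and $I-F$ is nonexpansive. If $S$ is nonexpansive, then $(I-S)/2$ is $1$-inverse strongly monotone [18].

**Definition 2.** A *problem* has $M$ members, the kind of each being fixed in advance. Member $l$ is either

* a nonexpansive $S_l:W\to W$, and then $T_l=S_l$; or
* a $1$-inverse strongly monotone $F_l:W\to V$, and then $T_l=P_W(I-F_l)$.

The common solutions form the set $\mathcal F=\bigcap_l\operatorname{Fix}(T_l)$. A point $s_1\in W$ is given, and we assume that some $x^*\in\mathcal F$ satisfies $\|x^*-s_1\|\le R$. Put
$$\operatorname{res}(s)=\max_l\|s-T_ls\|,\qquad s\in W.$$

A *call* at $(l,s)$, with $s\in W$, returns $S_ls+\xi$ or $F_ls+\xi$. The noise $\xi$ is drawn afresh from a law depending only on $(l,s)$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

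An algorithm knows $W,s_1,R,\sigma,\varepsilon$ and may choose its calls adaptively and at random. We denote by $\mathcal N$ the least $N$ with the following property: for every $W$ and $s_1$, some algorithm makes at most $N$ calls and, for all admissible members and noise laws, returns $s\in W$ with $\operatorname{res}(s)\le\varepsilon$ with probability at least $2/3$.

We work with the mappings
$$A_l=\tfrac12(I-T_lP_W),\qquad\alpha(y)=\max_l\|A_ly\|.$$
Each $A_l$ is $1$-inverse strongly monotone on all of $V$, and $A_lx^*=0$. Since $T_lP_Wy\in W$ and $P_W$ is nonexpansive,
$$\operatorname{res}(P_Wy)\le2\alpha(y).\tag{3}$$

Unless stated otherwise, $V=\mathbb R^d$ with $d\ge2$, and $B$ is the closed unit ball. The letters $C,C_1$ denote numbers that depend only on $d$ and $M$ and lie between $1$ and an absolute power of $dM$. The value of $C$ may change from line to line.

**Lemma 3** (compare [11]). *Let $y\in V$, $\gamma>0$ and $0<\beta\le1/2$. With $C(1+\sigma^2/\gamma^2)\ln(1/\beta)$ calls one can compute vectors $g_1,\dots,g_M$ such that, with probability at least $1-\beta$, $\|g_l-A_ly\|\le\gamma$ for all $l$.*

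We call these vectors a *$(\gamma,\beta)$-estimate at $y$*. The estimate is *correct* if all the inequalities hold.

*Proof.* Average $k$ calls at $(l,P_Wy)$ and substitute the average into the formula for $A_ly$. As $P_W$ is nonexpansive, the mean square error is at most $\sigma^2/k$. For $k=\lceil36\sigma^2/\gamma^2\rceil$, the error is at most $\gamma/3$ with probability at least $3/4$.

Take $\lceil8\ln(M/\beta)\rceil$ independent copies. By Hoeffding's inequality, more than half of them have error at most $\gamma/3$, except with probability $\beta/M$. In that case some copy is within $2\gamma/3$ of more than half of the copies, and every such copy is within $\gamma$ of $A_ly$. Take one as $g_l$, or any copy if none exists. $\square$

**Lemma 4** (see [12] for (i) and [13] for (ii)). *Let $K\subset\mathbb R^d$ be compact and convex, of dimension $k\ge1$. Let $c$ be its centroid and $D$ the positive semidefinite square root of the covariance matrix of the uniform law on $K$. Then*

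(i) $c+DB\subset K\subset c+(k+1)DB\subset c+2dDB$;

(ii) *if $Dg\ne0$, the set $\{y\in K:\langle g,y-c\rangle\ge\|Dg\|/4\}$ has at least the fraction $1/e-1/4>1/10$ of the $k$-dimensional volume of $K$.*

We call $(c,D)$ the *frame* of $K$.

**Lemma 5** (median elimination [14]). *Suppose that $P$ coins with unknown success probabilities can be tossed independently. Using at most an absolute constant times $P$ tosses, one can select a coin whose success probability is, with probability at least $9/10$, within $1/2$ of the largest one.*

For a compact convex set $K$ and $\lambda,\eta\ge0$, define
$$Z(K,\lambda,\eta)=\{z\in K:\ \langle A_ly,y-z\rangle\ge\lambda\|A_ly\|^2-\eta\ \text{ for all }y\in K\text{ and all }l\}.$$
This set grows when $\lambda$ decreases or $\eta$ increases.

**Lemma 6.** (i) *If $x^*\in K$, then $x^*\in Z(K,1,0)$.*

(ii) *If $K'\subset K$, then $Z(K,\lambda,\eta)\cap K'\subset Z(K',\lambda,\eta)$.*

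(iii) *If $z\in Z(K,\lambda,\eta)$, $w\in Z(K,0,\eta')$ and $0\le\rho\le1$, then*
$$(1-\rho)z+\rho w\in Z\big(K,(1-\rho)\lambda,\eta+\rho\eta'\big).$$

(iv) *If $z\in Z(K,\lambda,\eta)$ and $\lambda>0$, then $\alpha(z)\le\sqrt{\eta/\lambda}$.*

*Proof.* Part (i) is inverse strong monotonicity, and (ii) is immediate. Part (iii) holds because the defining inequality is affine in $z$. For (iv), take $y=z$. $\square$

## 3. Main Results

Fix the constants
$$\kappa=\frac1{8d},\quad\Lambda=70d^2,\quad\Gamma=81d^2\Lambda,\quad m=32d^3,\quad\nu=\Big\lfloor10d\ln\frac{4d\Lambda}\kappa\Big\rfloor+1.$$

**Algorithm 7** (localization). The input is a compact convex set $K_0$ of dimension $k\ge1$ and diameter at most $\Delta$, and a number $0<\eta\le\Delta^2$. Put $\eta_j=2^j\eta$, and let $J$ be the least integer with $\eta_J\ge3\Delta^2$. Start from $K=K_0$ and run the phases $j=J,J-1,\dots,1$. Phase $j$ consists of at most $\nu$ rounds of the following form.

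1. Compute the frame $(c,D)$ of $K$ and an orthonormal basis $e_1,\dots,e_k$ of the range of $D$.
2. At each of the $2k$ *test points* $w=c\pm De_i/8$, compute an $\big(\eta_j/\Delta,\ 2^{-j}/(20d\nu)\big)$-estimate.
3. If one of the resulting vectors $g$, computed at $w$, satisfies $\|Dg\|>16\eta_j$, make the *cut*
$$K\leftarrow\{y\in K:\langle g,y-w\rangle\le2\eta_j\}.$$
Otherwise end the phase.

The output is the final set $K$ and its frame.

**Algorithm 8.** Let $\varepsilon\le\sigma$ and $\delta=\varepsilon/(9\Gamma)$. Let $n=2^q$, where $q\ge2$ is an integer and $n\delta^2\le R^2$.

*Step 1.* Run Algorithm 7 on $s_1+RB$ with $\Delta=2R$ and $\eta=n\delta^2$. Let $(c,D)$ be the output frame. Choose orthonormal coordinates with origin $c$ in which $D=\operatorname{diag}(r_1,\dots,r_d)$ and $r_1\ge\dots\ge r_d>0$. Put
$$Q=\prod_{i=1}^d[-2dr_i,2dr_i].$$

*Step 2.* Build a list $\mathcal L$ of points according to the shape of $Q$.

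(a) If $r_d>n\delta$, let $\mathcal L=\{0\}$.

(b) If $r_{d-1}\le n\delta$, divide each of the first $d-2$ edges of $Q$ into $mn$ equal parts. For each center $u$ of a resulting cell, let $Q_u$ be the rectangle of points of $Q$ whose first $d-2$ coordinates equal $u$. For $d=2$, the only rectangle is $Q$. Run Algorithm 7 on each $Q_u$ with
$$\Delta=6dn\delta,\qquad\eta=\Lambda\sqrt n\,\delta^2,$$
and let $(c',D')$ be the output frame. Take a $(\kappa/\sqrt n)$-net, with at most $Cn$ points, of the disc $2dB\cap\operatorname{range}D'$. Add $c'+D'v$ to $\mathcal L$ for every point $v$ of the net.

(c) If $r_d\le n\delta<r_{d-1}$, define the *cells of level $j$*, $0\le j\le q$, by dividing each of the first $d-1$ edges of $Q$ into $m2^j$ equal parts. These are nested closed boxes in $\mathbb R^{d-1}$. Put $\ell_j=4dn\delta\,2^{-j}$. Assign the interval $[-2dr_d,2dr_d]$ to each cell of level $0$.

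For $j=1,\dots,q$, each remaining cell of level $j$ inherits the interval of its parent and performs the following operation twice. Let $u$ be the center of the cell and $t$ the midpoint of its current interval. Add
$$y=(1-2^{-j})(u,t)$$
to $\mathcal L$, and compute a $(\delta,2^{j-q}/40)$-estimate at $y$. Then apply the first applicable rule:

* if some $g_l$ has last coordinate at least $(\Lambda+1)\delta$, intersect the interval with $(-\infty,t+\ell_j/4]$;
* if some $g_l$ has last coordinate at most $-(\Lambda+1)\delta$, intersect it with $[t-\ell_j/4,\infty)$;
* otherwise discard the cell and all its descendants.

*Step 3.* Regard each $y\in\mathcal L$ as a coin. A toss computes a new $(\varepsilon/9,1/10)$-estimate at $y$ and succeeds if $\max_l\|g_l\|\le2\varepsilon/9$. Select $y$ by Lemma 5 and return $P_Wy$.

Set
$$X=\Big(\frac R\varepsilon\Big)^{2/(d+1)},\qquad\Psi_d=\frac{\sigma^2}{\varepsilon^2}X^{d-1}=\frac{\sigma^2R^2}{\varepsilon^4X^2}.\tag{4}$$

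**Theorem 9.** *In the setting of Definition 2, let $M\ge2$ and $0<\varepsilon\le\min\{\sigma,2^{-39}R\}$.*

(i) *There is an absolute constant $a$ such that, for $V=\mathbb R^d$ and every $d\ge2$,*
$$2^{-28}\,\Psi_d\le\mathcal N\le(dM)^a\,\Psi_d.$$

(ii) *If the dimension of $V$ is infinite, or finite and at least $\ln(R/\varepsilon)$, then*
$$2^{-34}\,\frac{\sigma^2R^2}{\varepsilon^4}\le\mathcal N\le2^{15}M^2\,\frac{\sigma^2R^2}{\varepsilon^4}.$$

We prove the upper bounds here and the lower bounds in Section 4.

**Lemma 10.** *Algorithm 7 always returns a $k$-dimensional set $K$ after at most*
$$C\big(\ln^2(3\Delta^2/\eta)+\sigma^2\Delta^2/\eta^2\big)\tag{5}$$
*calls. Let $z\in Z(K_0,1/2,\eta)$. With probability at least $9/10$, we have $z\in K$, and the output frame satisfies*
$$\langle A_ly,y-w\rangle\ge-\Lambda\eta\qquad\forall l,\quad\forall w\in c+\kappa DB,\quad\forall y\in c+2d^2DB.\tag{6}$$

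*Proof.* At a cut, $|\langle g,w-c\rangle|\le\|Dg\|/8$ and $2\eta_j<\|Dg\|/8$. The cut therefore removes all points with $\langle g,y-c\rangle\ge\|Dg\|/4$ and keeps all points with $\langle g,y-c\rangle\le-\|Dg\|/4$. By Lemma 4(ii), it preserves the dimension and multiplies the volume by at most $9/10$.

By Lemma 3, phase $j$ costs at most $Cj(1+4^{-j}\sigma^2\Delta^2/\eta^2)$ calls. Summing over $j$ gives (5). The probability that some estimate is incorrect is at most $\sum_{j\ge1}2^{-j}/10=1/10$. Assume from now on that all estimates are correct.

A cut in phase $j$ keeps every $z'\in Z(K,0,\eta_j)$. Indeed, if $g$ estimates $A_lw$, then
$$\langle g,z'-w\rangle\le\langle A_lw,z'-w\rangle+\eta_j\le2\eta_j.$$
By Lemma 6(ii), such a point survives the whole phase. In particular, $z$ is never removed.

Suppose that phase $j$ ends with a round without a cut. Since $\|D\|\le\Delta$, every test point of that round satisfies $\|DA_lw\|\le17\eta_j$. For $y\in c+2d^2DB$, monotonicity gives
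$$\langle A_ly,y-w\rangle\ge\langle A_lw,y-w\rangle\ge-17\big(2d^2+\tfrac18\big)\eta_j\ge-\tfrac12\Lambda\eta_j.$$
The left side is affine in $w$, and the convex hull of the test points contains $c+\kappa DB$. Hence
$$\langle A_ly,y-w\rangle\ge-\tfrac12\Lambda\eta_j\qquad\forall l,\quad\forall w\in c+\kappa DB,\quad\forall y\in c+2d^2DB.\tag{7}$$
For $j=1$ this is (6).

It remains to show that every phase ends in this way. We use downward induction on $j$. We claim that, at the start of phase $j$, the set $Z(K,0,\eta_j)$ has at least the fraction $(\kappa/(4d\Lambda))^k$ of the volume of $K$.

For $j=J$, Lemma 6(iv) gives $\|A_ly\|\le\sqrt{2\eta}+\Delta\le3\Delta$ on $K_0$. Thus $Z(K_0,0,\eta_J)=K_0$.

For $j<J$, inequality (7) for phase $j+1$ gives $c+\kappa DB\subset Z(K,0,\Lambda\eta_j)$. With $\rho=1/(2\Lambda)$, Lemma 6(iii) yields
$$(1-\rho)z+\rho(c+\kappa DB)\subset Z(K,0,\eta+\eta_j/2)\subset Z(K,0,\eta_j).$$
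Since $K\subset c+2dDB$, the claim follows.

This part of $K$ survives the phase, while each cut multiplies the volume by at most $9/10$. So the phase has at most $10d\ln(4d\Lambda/\kappa)<\nu$ cuts, and it ends with a round without a cut. $\square$

**Lemma 11.** *Steps 2 and 3 of Algorithm 8 use at most $(C_1n)^{d-1}\sigma^2/\delta^2$ calls. With probability at least $7/10$, the selected point satisfies $\alpha(y)\le\varepsilon/3$.*

*Proof.* We first count the calls, using $\delta\le\sigma$. In case (b) there are $(mn)^{d-2}$ rectangles. Each has diameter at most $6dn\delta$, and $1\le\Delta^2/\eta\le n^{3/2}$. By (5), each costs at most $Cn\sigma^2/\delta^2$ calls, and it contributes at most $Cn$ points. In case (c) the cost is at most
$$C\frac{\sigma^2}{\delta^2}\sum_{j=1}^q(m2^j)^{d-1}(q-j+1)\le C\frac{\sigma^2}{\delta^2}(mn)^{d-1},$$
because $d\ge2$. In every case $|\mathcal L|\le(Cn)^{d-1}$. Lemmas 3 and 5 now bound the cost of Step 3 as required.

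By Lemmas 6(i) and 10, with probability at least $9/10$ Step 1 keeps $x^*$ and gives (6) with $\eta=n\delta^2$. Condition on such an outcome. Since $x^*\in2dDB\subset Q\subset2d^2DB$, we have
$$x^*\in Z(Q,1,0),\qquad\kappa DB\subset Z(Q,0,\Lambda n\delta^2).$$
Lemma 6(iii) gives
$$(1-\rho)x^*+\rho\kappa DB\subset Z\big(Q,\tfrac12,\rho\Lambda n\delta^2\big),\qquad0<\rho\le\tfrac12.\tag{8}$$

We also need a fact about rounding. Divide some edges of $Q$ into $m2^j$ equal parts, and move the corresponding coordinates of a point of $Q$ to the centers of their parts. The displacement $v$ satisfies
$$\|D^{-1}v\|\le\frac{2d\sqrt d}{m2^j}\le\frac\kappa2\,2^{-j}.\tag{9}$$

We show that, with conditional probability at least $9/10$,
$$\text{some }y\in\mathcal L\text{ satisfies }\alpha(y)\le\Gamma\delta=\varepsilon/9.\tag{10}$$

*Case (a).* Taking $y=0$ in (6) gives $\kappa\|DA_l(0)\|\le\Lambda n\delta^2$. As $r_d>n\delta$, we get $\alpha(0)\le\Lambda\delta/\kappa\le\Gamma\delta$.

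*Case (b).* Round the first $d-2$ coordinates of $(1-1/n)x^*$. This gives a point $z$ in one of the rectangles $Q_u$. By (9), (8) with $\rho=1/n$, and Lemma 6(ii),
$$z\in Z\big(Q_u,\tfrac12,\Lambda\delta^2\big).$$
Lemma 10 applies to this rectangle. With probability at least $9/10$, its output $K'$ contains $z$ and
$$c'+\kappa D'B\subset Z(K',0,\Lambda^2\sqrt n\,\delta^2).$$
Take $\rho=n^{-1/2}\le1/2$ in Lemma 6(iii) to obtain
$$(1-\rho)z+\rho c'+\frac\kappa{\sqrt n}D'B\subset Z\big(K',\tfrac14,(\Lambda+\Lambda^2)\delta^2\big).$$
The center of this ellipse lies in $K'\subset c'+2dD'B$, so the ellipse contains a listed point $y$. By Lemma 6(iv), $\alpha(y)\le3\Lambda\delta\le\Gamma\delta$.

*Case (c).* Write $x^*=(u^*,t^*)$, and fix a nested sequence of cells, one on each level, that contain $u^*$. The probability that an estimate made for one of these cells is incorrect is at most $2\sum_{j\le q}2^{j-q}/40\le1/10$. Assume that all of them are correct.

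The intervals of level $0$ have length at most $\ell_0$. An operation on level $j$ changes a length $x$ into at most $x/2+\ell_j/4$. Two operations therefore reduce $\ell_{j-1}=2\ell_j$ to at most $7\ell_j/8$. It follows that every interval used on level $j$ has length at most $2\ell_j$.

Consider an operation for the chosen cell of level $j$. Put $\rho=2^{-j}$ and $y=(1-\rho)(u,t)\in Q$, and let $h_l$ be the last coordinate of $A_ly$. Choose $w\in\kappa DB$ with $\langle A_ly,w\rangle=\kappa\|DA_ly\|$, and put $z=(1-\rho)x^*+\rho w$. By (9),
$$\langle A_ly,y-z\rangle\le(1-\rho)(t-t^*)h_l+\frac{\kappa\rho}2\|DA_ly\|-\kappa\rho\|DA_ly\|.$$
Together with (8), this gives, for every $l$,
$$(1-\rho)(t-t^*)h_l\ge\frac12\|A_ly\|^2+\frac{\kappa\rho}2\|DA_ly\|-\rho\Lambda n\delta^2.\tag{11}$$

Note that $\rho n\delta=\ell_j/(4d)$ and $1-\rho\ge1/2$. If the first rule is applied, some $h_l\ge\Lambda\delta$, and (11) gives $t^*-t\le\ell_j/(2d)\le\ell_j/4$. The second rule is symmetric. Thus $t^*$ stays in the current interval, and at each operation
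$$|t-t^*|\le\ell_j=4d\rho n\delta.\tag{12}$$

Suppose that a chosen cell is discarded. At that operation $|h_l|\le(\Lambda+2)\delta$ for all $l$. By (11) and (12),
$$\|DA_ly\|\le\frac2\kappa\big(4d(\Lambda+2)+\Lambda\big)n\delta^2\le80d^2\Lambda n\delta^2.$$
Since $r_{d-1}>n\delta$, the first $d-1$ coordinates of $A_ly$ form a vector of norm at most $80d^2\Lambda\delta$. Adding the last coordinate gives $\alpha(y)\le\Gamma\delta$.

If no chosen cell is discarded, consider an operation on level $q$, where $\rho=1/n$. There (11) and (12) give
$$\tfrac12\|A_ly\|^2\le4d\delta\|A_ly\|+\Lambda\delta^2.$$
Hence $\alpha(y)\le(8d+\sqrt{2\Lambda})\delta\le\Gamma\delta$. This proves (10).

A point as in (10) is a coin with success probability at least $9/10$. A point with $\alpha(y)>\varepsilon/3$ has success probability at most $1/10$. So Step 3 selects a point with $\alpha(y)\le\varepsilon/3$, except with probability $1/10$. The three failure probabilities add up to at most $3/10$. $\square$

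The next lemma is a standard stochastic approximation argument, included for completeness.

**Lemma 12.** *In every real Hilbert space, $\mathcal N\le2^{15}M^2\sigma^2R^2/\varepsilon^4$ for $\varepsilon\le\min\{\sigma,R\}$.*

*Proof.* Let $G_l$ be $F_l$ or $(I-S_l)/2$, according to the kind of member $l$, and let $U_l=P_W(I-G_l)$. Then $G_l$ is $1$-inverse strongly monotone, $U_lx^*=x^*$, and $\|s-T_ls\|\le2\|s-U_ls\|$.

Given $s_p$, choose $l$ uniformly at random and average $k$ calls to form
$$s_{p+1}=P_W(s_p-G_ls_p-\xi),\qquad\mathbb E\xi=0,\quad\mathbb E\|\xi\|^2\le\sigma^2/k.$$
Put $w=G_ls_p-G_lx^*$ and $v=s_p-s_{p+1}-w-\xi$. Firm nonexpansiveness of $P_W$ gives
$$\|s_{p+1}-x^*\|^2\le\|s_p-x^*-w-\xi\|^2-\|v\|^2.$$
Moreover,
$$\|s_p-x^*-w\|^2\le\|s_p-x^*\|^2-\|w\|^2,\qquad\|s_p-U_ls_p\|\le\|v\|+\|w\|+2\|\xi\|.$$
The last inequality implies $\|v\|^2+\|w\|^2\ge\frac13\|s_p-U_ls_p\|^2-4\|\xi\|^2$. Taking expectations, we get
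$$\mathbb E\|s_{p+1}-x^*\|^2\le\mathbb E\|s_p-x^*\|^2-\frac{\mathbb E\operatorname{res}(s_p)^2}{12M}+\frac{5\sigma^2}k.$$

Let $P=\lceil72MR^2/\varepsilon^2\rceil$ and $k=\lceil360M\sigma^2/\varepsilon^2\rceil$. Return $s_p$ with $p$ uniform in $\{1,\dots,P\}$. Summation gives $\mathbb E\operatorname{res}(s_p)^2\le\varepsilon^2/3$, so the output succeeds with probability at least $2/3$ by Markov's inequality. The number of calls is at most $Pk\le2^{15}M^2\sigma^2R^2/\varepsilon^4$. $\square$

*Proof of the upper bounds in Theorem 9.* The bound in (ii) is Lemma 12. For (i), let $C_1$ be as in Lemma 11. If $X<4C_1$, then Lemma 12 and (4) give $\mathcal N\le2^{15}M^2X^2\Psi_d\le C\Psi_d$.

Otherwise, let $n$ be the power of two in $(X/(2C_1),X/C_1]$. Then $n\ge4$ and $n\delta^2\le R^2$. By Lemma 11 and (3), Algorithm 8 succeeds with probability at least $7/10$. Its number of calls is at most
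$$C\ln^2\frac{12R^2}{n\delta^2}+C\frac{\sigma^2R^2}{n^2\delta^4}+(C_1n)^{d-1}\frac{\sigma^2}{\delta^2}.$$
By (4), the last two terms are at most $C\Psi_d$. The first is at most $C(R/\varepsilon)^{2/3}\le CX^{d-1}\le C\Psi_d$. $\square$

## 4. An Extremal Example

We now construct problems on which no algorithm can do better. The common solution lies in a narrow cylinder whose position is unknown. Outside the cylinder, the evaluations carry only a very weak signal about that position.

Let $W=\mathbb R^d$ and $s_1=0$, and write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Put
$$b=4\varepsilon,\qquad\rho=\frac R{256X}.$$
Since $R/(\varepsilon X)\ge(R/\varepsilon)^{1/3}\ge2^{13}$, we have $\rho\ge5b$.

For $\tau>0$, let $H_\tau$ be the Huber function on a Euclidean space:
$$H_\tau(v)=\max_{\|w\|\le\tau}\big(\langle w,v\rangle-\tfrac12\|w\|^2\big).$$
It equals $\|v\|^2/2$ for $\|v\|\le\tau$, and its gradient is the projection onto the ball of radius $\tau$. For $\theta\in\mathbb R^{d-1}$ with $\|\theta\|\le R$, define
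$$\chi_\theta(x)=1-\Big(1-\frac{\|x-\theta\|^2}{\rho^2}\Big)_+^2,\qquad f_\theta(x,t)=\frac12H_b\big(t+b\chi_\theta(x)\big)+\frac{4b^2}{\rho^2}H_\rho(x-\theta).$$
The members are
$$F_1=\nabla f_\theta,\qquad F_2(x,t)=(0,t),\qquad F_l=0\quad(l>2).\tag{13}$$
If member $l$ is to be a fixed point problem, we use $S_l=I-F_l$. The residual and the information given by a call are the same in both cases. Calls to member $1$ carry Gaussian noise with covariance $(\sigma^2/d)I$, and all other calls are exact.

Finally, put
$$E_\theta=\{(x,t):\|x-\theta\|<\rho\},\qquad F_0(x,t)=\big(0,\tfrac12H_b'(t+b)\big).$$

**Lemma 13.** *The members (13) form an admissible problem with common solution $(\theta,0)$. Every point with residual at most $\varepsilon$ lies in $E_\theta$. Moreover,*
$$\|\nabla f_\theta-F_0\|^2\le20\varepsilon^2\ \text{ on }E_\theta,\qquad\|\nabla f_\theta-F_0\|=\frac{2^{14}\varepsilon^2X}R\ \text{ off }E_\theta.\tag{14}$$

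*Proof.* The function $\chi_\theta$ is continuously differentiable and equals $1$ for $\|x-\theta\|\ge\rho$. For $u=(x-\theta)/\rho$ with $\|u\|<1$,
$$\nabla\chi_\theta=\frac4\rho(1-\|u\|^2)u,\qquad\nabla^2\chi_\theta=\frac{4(1-\|u\|^2)I-8uu^{\mathsf T}}{\rho^2}.$$
Thus $\|\nabla\chi_\theta\|\le2/\rho$, and $\nabla\chi_\theta$ is $8/\rho^2$-Lipschitz.

We have
$$2f_\theta(x,t)=\max_{|w|\le b}\Big[wt-\frac{w^2}2+wb\chi_\theta(x)+\frac{8b^2}{\rho^2}H_\rho(x-\theta)\Big].$$
Each function in brackets is continuously differentiable in $(x,t)$. Its Hessian is positive semidefinite both for $\|x-\theta\|<\rho$ and for $\|x-\theta\|>\rho$. Hence it is convex, and so is $f_\theta$.

The gradient is
$$\nabla f_\theta=\frac12H_b'(t+b\chi_\theta)\,(b\nabla\chi_\theta,1)+\frac{4b^2}{\rho^2}\big(\nabla H_\rho(x-\theta),0\big).\tag{15}$$
Since $|H_b'|\le b$, its Lipschitz constant is at most
$$\frac12\Big(1+\frac{4b^2}{\rho^2}\Big)+\frac{4b^2}{\rho^2}+\frac{4b^2}{\rho^2}\le1.$$
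By the Baillon–Haddad theorem [18], a $1$-Lipschitz gradient of a convex function is $1$-inverse strongly monotone. So the members are admissible, and all $F_l$ vanish at $(\theta,0)$.

Off $E_\theta$, the difference $\nabla f_\theta-F_0$ is the last term of (15), whose norm is $4b^2/\rho=2^{14}\varepsilon^2X/R$. On $E_\theta$, its $x$-part has norm at most $5b^2/\rho\le b$, and its $t$-part has modulus at most $b/2$. This proves (14).

A point with residual at most $\varepsilon$ has $|t|\le\varepsilon$, because of $F_2$. If it were outside $E_\theta$, the last coordinate of $F_1$ would be at least $(b-\varepsilon)/2>\varepsilon$. Hence it lies in $E_\theta$. $\square$

*Proof of the lower bounds in Theorem 9.* Let $\Theta$ be a maximal $2\rho$-separated subset of the ball of radius $R$ in $\mathbb R^{d-1}$. The cylinders $E_\theta$, $\theta\in\Theta$, are disjoint. A comparison of volumes gives
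$$|\Theta|\ge\Big(\frac R{2\rho}\Big)^{d-1}=(128X)^{d-1}.$$

Suppose that an algorithm with $N\le2^{-28}\Psi_d$ calls succeeds with probability at least $2/3$ for every $\theta\in\Theta$. Put $h=\lfloor\sigma^2/(20\varepsilon^2)\rfloor$. For a run of the algorithm, let $\Theta^*$ be the set of those $\theta\in\Theta$ for which $E_\theta$ contains the output or receives more than $h$ calls. In every run,
$$|\Theta^*|\le1+\frac N{h+1}\le2X^{d-1}.\tag{16}$$

We compare three laws of the run.

* Under $\mathbb P_\theta$, calls are answered according to (13).
* Under $\mathbb P_0$, the mean $\nabla f_\theta$ is replaced by $F_0$ at every call to member $1$. This law does not depend on $\theta$ and serves only for comparison.
* Under $\mathbb P'_\theta$, this replacement is made only inside $E_\theta$, and only after the first $h$ calls in $E_\theta$.

Lemma 13 gives $\mathbb P_\theta(\theta\in\Theta^*)\ge2/3$. The runs under $\mathbb P_\theta$ and $\mathbb P'_\theta$ can be coupled so that they agree until the $(h+1)$st call in $E_\theta$ is chosen. If that happens, then $\theta\in\Theta^*$ in both runs. Therefore $\mathbb P'_\theta(\theta\in\Theta^*)\ge2/3$.

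Two Gaussian laws with covariance $(\sigma^2/d)I$ and means differing by $v$ have relative entropy $d\|v\|^2/(2\sigma^2)$. The chain rule for relative entropy, (14) and (4) give
$$\operatorname{KL}(\mathbb P'_\theta\,\|\,\mathbb P_0)\le\frac d{2\sigma^2}\Big(N\,\frac{2^{28}\varepsilon^4X^2}{R^2}+20h\varepsilon^2\Big)\le d.\tag{17}$$

Now draw $\theta$ uniformly from $\Theta$, and draw the run either from $\mathbb P'_\theta$ or from $\mathbb P_0$. By (17), the relative entropy of the first joint law with respect to the second is at most $d$. The event $\{\theta\in\Theta^*\}$ has probability $p_1\ge2/3$ under the first law. By (16), it has probability $p_0\le2^{1-7(d-1)}$ under the second. The data processing inequality yields
$$d\ge p_1\ln\frac1{p_0}-\ln2\ge\frac{14(d-1)-5}3\ln2\ge3(d-1)\ln2>d.$$
This contradiction proves the lower bound in (i).

For (ii), take $d=\lceil\ln(R/\varepsilon)\rceil$ and write $V=\mathbb R^d\oplus V'$. Extend each $F_l$ by $F_l(y,y')=(F_ly,0)$, and keep the noise in $\mathbb R^d$. The residuals and the information in the calls depend only on the component in $\mathbb R^d$, so the bound in (i) applies. Since $X^2\le e^4<2^6$, formula (4) gives the assertion. $\square$

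**Remark 14.** The example explains the exponent. Detecting the weak signal outside the cylinder takes about $\sigma^2\rho^2/\varepsilon^4$ calls. Inspecting the possible cylinders one by one takes about $(R/\rho)^{d-1}\sigma^2/\varepsilon^2$ calls. These costs agree when $R/\rho$ is of order $X$. Table 1 lists the orders given by Theorem 9.

*Table 1: Exact orders for fixed $M\ge2$, $\sigma$ and $R$.*

| Dimension | Calls needed for residual $\varepsilon$ | Best residual after $N$ calls |
|---|---|---|
| $2$ | $\varepsilon^{-8/3}$ | $N^{-3/8}$ |
| $3$ | $\varepsilon^{-3}$ | $N^{-1/3}$ |
| fixed $d\ge2$ | $\varepsilon^{-4d/(d+1)}$ | $N^{-(d+1)/(4d)}$ |
| infinite | $\varepsilon^{-4}$ | $N^{-1/4}$ |

## 5. Application

We now drop inverse strong monotonicity. A mapping $S:W\to W$ is a *pseudocontraction* if $I-S$ is monotone. Every $k$-strictly pseudocontractive self-mapping, in the sense used in [4], is a pseudocontraction with Lipschitz constant $(1+k)/(1-k)$.

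**Theorem 15.** *Fix $d\ge2$, $M\ge2$, $L\ge1$ and $\sigma,R>0$. In Definition 2 with $V=\mathbb R^d$, allow each $S_l:W\to W$ to be any $L$-Lipschitz pseudocontraction, and each $F_l$ to be any monotone $1$-Lipschitz mapping. Keep the same formula for the residual. Then*
$$\mathcal N=\Theta\big(\varepsilon^{-4d/(d+1)}\big)\qquad\text{as }\varepsilon\to0.$$

*Proof.* The class of problems has been enlarged, so the lower bound follows from Theorem 9.

For the upper bound, replace each $S_l$ by the monotone $1$-Lipschitz mapping $F_l=(I-S_l)/(1+L)$. Since $s-F_ls\in W$, this divides its residual by $1+L$. We may thus assume that all members are variational inequalities.

For $y\in\mathbb R^d$, let $J_ly$ be the unique solution of the variational inequality on $W$ for the mapping $v\mapsto F_lv+v-y$. This mapping is $1$-strongly monotone and $2$-Lipschitz. Adding the inequalities for two points $y,y'$ gives
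$$\langle y-y',J_ly-J_ly'\rangle\ge\|J_ly-J_ly'\|^2.$$
Redefine $A_l=I-J_l$. It is $1$-inverse strongly monotone and vanishes at $x^*$.

Let $v=J_ly$ and $s=P_Wy$. Since $v=P_W(y-F_lv)$,
$$\|s-P_W(s-F_ls)\|\le\|s-v\|+\|y-s\|+\|F_lv-F_ls\|\le3\|y-v\|.$$
So $\operatorname{res}(P_Wy)\le3\alpha(y)$, which replaces (3).

To estimate $v$, start from $v_8=P_Wy$ and use one call per step:
$$v_{p+1}=P_W\Big(v_p-\frac2p\,(F_lv_p+\xi_p+v_p-y)\Big),\qquad p\ge8.$$
The mean square error $\omega_p=\mathbb E\|v_p-v\|^2$ satisfies
$$\omega_{p+1}\le\Big(1-\frac4p+\frac{16}{p^2}\Big)\omega_p+\frac{4\sigma^2}{p^2}\le\Big(1-\frac2p\Big)\omega_p+\frac{4\sigma^2}{p^2}.$$
By induction, $\omega_p\le\max\{8\omega_8,4\sigma^2\}/p$. Also $\omega_8\le\|A_ly\|^2\le\|y-x^*\|^2$.

By Lemma 4(i), every point at which Algorithm 8 needs an estimate lies within $CR$ of $x^*$. Hence $k$ calls estimate $A_ly$ with mean square error at most $\bar\sigma^2/k$, where $\bar\sigma^2=C(\sigma^2+R^2)$. Lemma 3 therefore holds at these points with $\bar\sigma$ in place of $\sigma$.

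Lemmas 10 and 11 use only these estimates, the inverse strong monotonicity of the $A_l$, and their common zero $x^*$. Choose $n$ as in the proof of Theorem 9. For small $\varepsilon$, Algorithm 8 then selects a point with $\alpha(y)\le\varepsilon/3$ with probability at least $7/10$, after $O(\varepsilon^{-4d/(d+1)})$ calls. Its projection onto $W$ has residual at most $\varepsilon$. $\square$
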